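# Testing Partial Optimality in Cubic Correlation Clustering in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several partial optimality conditions for cubic correlation clustering ask for a minimum cut that separates one element of a triple from the other two. For $n$ elements, these conditions are currently tested by $\Theta(n^3)$ maximum flow computations, and fast Gomory–Hu algorithms bring the time down to about $n^4$. Here, we compute the values of all these cuts exactly, in randomized time $n^{3+o(1)}$, in any undirected graph with polynomially bounded integer capacities. Consequently, the conditions can be tested for all triples in time almost linear in the size of the instance.

## 1 Introduction

An instance of cubic correlation clustering assigns a cost $c_e$ to every pair and every triple $e$ of an $n$-element set $S$. A partition of $S$ pays for the pairs and triples that it keeps together, and a cheapest partition is sought. Stein, Di Gregorio and Andres [18] give conditions under which part of an optimal partition can be fixed in advance.

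Their Proposition 4.3 is typical. Write $x^\pm=\max\{0,\pm x\}$, and say that $R\subseteq S$ *splits* a set if it contains some but not all of its elements. If some $R$ contains $i$, contains neither $j$ nor $k$, and satisfies
$$c_{ijk}^++c_{ij}^++c_{ik}^+\ \ge \sum_{e\text{ split by }R}c_e^- ,$$
then some optimal partition does not keep $ijk$ together. The right-hand side is the cut function of a graph [18, Proposition 5.2]. Testing the condition for all triples thus leads to the following problem.

**Definition 1.1.** Let $w\colon\binom S2\to\mathbb N_0$, and let $f(R)$ be the total capacity $w$ of the pairs split by $R$. The *all-triples minimum cut problem* asks, for all distinct $i,j,k\in S$, for
$$\lambda(i\mid jk)=\min\{f(R) : i\in R,\ j,k\notin R\}.$$

In [18], one maximum flow problem is solved for each of these values. We ask whether testing all triples must take much longer than reading their costs. It need not: for polynomially bounded capacities, time $n^{3+o(1)}$ suffices (Theorem 6.3). On a dense graph, this is the time of about $n$ maximum flows. The same bound follows for the pair and triple conditions of [18] (Corollary 6.4).

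The proof reduces the problem to a table with one cut per row $k$ and column $j$. Some entries are computed row by row, by trapping the unknown cut between a lower and an upper set. Where this fails, the cut contains a nearly minimum cut around $k$. Such cuts form few chains, and along a chain, a column is a parametric flow problem.

## 2 Related Work

For linear objectives, Lange, Andres and Swoboda [12] test cut conditions for all pairs by means of a Gomory–Hu tree [8]. The cubic conditions are due to [18] and are transferred to general graphs in [17]. The running times measured in [18] for the complete reduction procedure grow like $n^{5.6}$ to $n^{5.8}$.

A Gomory–Hu tree determines the two smallest of the three values associated with a triple, but not the largest. Hassin [9, 10] shows that cut problems with two demand pairs have $O(n^2)$ distinct values, which can be found from $O(n^2)$ instances. Chitnis, Kamma and Krauthgamer [6] show that $\Omega(n^2)$ distinct values can occur in Definition 1.1. One can also contract each pair $jk$ and apply the $\tilde O(n^2)$-time Gomory–Hu algorithm of Abboud et al. [1]. This takes time $\tilde O(n^4)$, the best bound we know from earlier work. The recent oracle of [4] decides whether inserting an edge increases a minimum cut, but not by how much.

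We use several known ideas. Guiding a search by a tree that crosses the unknown cut rarely goes back to Karger [11], and discarding random parts of such a tree is from [1]. Confining many cuts to disjoint regions is the idea of isolating cuts [2, 13]. Nested cuts underlie parametric maximum flow [7]. For three sets, Lemma 3.2 below is a classical inequality [14].

## 3 Preliminaries

Capacities are bounded by $n^{O(1)}$, and $\hat O$ hides factors $n^{o(1)}$. We write $\bar U=S\setminus U$ and $Y+p=Y\cup\{p\}$. A set *avoids* another if the two are disjoint. For all $A,B\subseteq S$,
$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B),\tag{1}$$
$$f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A).\tag{2}$$
If $A$ and $B$ are disjoint and $w(A,B)$ is the capacity between them, then
$$f(A\cup B)=f(A)+f(B)-2w(A,B).\tag{3}$$
For disjoint $I$ and $O$, let $\lambda(I\mid O)$ be the minimum of $f(R)$ over $I\subseteq R\subseteq\bar O$. By (1), there is a least minimizer, denoted by $C(I\mid O)$.

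We rely on three published results.

**Maximum flow [5].** A maximum flow in a graph with $g\le n$ nodes and integer capacities $n^{O(1)}$ can be computed deterministically in time $\hat O(g^2)$.

**Gomory–Hu tree [8].** With $n-1$ maximum flows, one obtains a tree $\mathcal G$ on $S$ with the following property. Give each edge the capacity $f(D)$, where $D$ is one of its two sides. Then the sides of a lightest edge on the path from $p$ to $q$ form a minimum $pq$-cut.

**Tree cut sparsifier [16], see also [3].** In time $\hat O(n^2)$, one obtains with high probability a capacitated tree $\mathcal R$ with $O(n)$ nodes, including $S$, with the following property. For every $R\subseteq S$, the minimum cut between $R$ and $\bar R$ in $\mathcal R$ has a capacity between $f(R)$ and $\alpha f(R)$, where $\alpha=O(\log^4n)$.

Let $\mathcal R_b$ be the forest of edges of $\mathcal R$ with capacity at least $b$. Two facts follow directly.

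- **(R1)** If $\lambda(p\mid q)\ge b$, then $p$ and $q$ are connected in $\mathcal R_b$.
- **(R2)** The two-coloring $(R,\bar R)$ extends to $\mathcal R$ with at most $\alpha f(R)/b$ bichromatic edges in $\mathcal R_b$.

Recall also that a preorder of a tree with $x$ bichromatic edges changes color at most $2x$ times.

**Lemma 3.1.** Let $A=C(I\mid O)$ and $A'=C(I'\mid O')$.

(a) If $I\subseteq A'$ and $A\cap O'=\emptyset$, then $A\subseteq A'$.

(b) If $I\cap A'=I'\cap A=\emptyset$, then $A\cap A'=\emptyset$.

*Proof.* In (a), the sets $A\cap A'$ and $A\cup A'$ are feasible for the first and second problem, respectively. In (b), so are $A\setminus A'$ and $A'\setminus A$. By (1) and (2), they are minimizers. The claims follow because $A$ is the least one. ∎

The next lemma limits how many cheap cuts can overlap.

**Lemma 3.2.** Let $A_1,\dots,A_r\subseteq S$. Let $E_t$ consist of the elements that lie in $A_t$ only, and let $M_\tau$ consist of those that lie in at least $\tau$ of the sets. Then
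$$\sum_{t=1}^r f(A_t)\ \ge\ \sum_{t=1}^r f(E_t)+\sum_{\tau=3}^r f(M_\tau).$$

*Proof.* Consider two elements that lie in the sets with indices in $I$ and $I'$, respectively, where $|I|\ge|I'|$. If $I=I'$, their pair is not counted at all. Otherwise, it is counted $|I\triangle I'|$ times on the left. On the right, it is counted
$$[\,|I|=1\,]+[\,|I'|=1\,]+(|I|-2)^+-(|I'|-2)^+$$
times. If $|I|=|I'|=1$, both counts are 2. In all other cases, the second count is at most $|I|-|I'|$. ∎

Nested cuts can be computed together, at a cost that depends on the number of undecided elements.

**Lemma 3.3.** Let $L\subseteq U$, with $f(U)$ known. Let $L\subseteq I_1\subseteq\dots\subseteq I_r$ and $O_1\supseteq\dots\supseteq O_r\supseteq\bar U$, with $I_t\cap O_t=\emptyset$. Then the sets $C(I_t\mid O_t)$ increase with $t$. They and their capacities can be computed in time $\hat O(n(|U\setminus L|+r))$.

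*Proof.* The sets increase by Lemma 3.1(a). Let $g=|U\setminus L|$. Contracting $L$ and $\bar U$ takes time $O(n(g+1))$ if the edge between them is omitted. One maximum flow then gives the middle set $A$, and $f(A)$ follows from $f(U)$ and the pairs that meet $U\setminus A$. Recurse on $(L,A)$ and $(A,U)$. On each of the $O(\log r)$ levels, the undecided sets are disjoint. ∎

## 4 Structure of the Cuts

Replace each capacity $w_{pq}$ by $n^9w_{pq}+\xi_{pq}$, with independent uniform $\xi_{pq}\in\{1,\dots,n^7\}$. The original values are recovered by dividing by $n^9$ and rounding down. By the isolation lemma [15], each fixed minimum cut problem has a unique solution with probability at least $1-n^{-5}$. Hence, we assume that all problems of Definition 1.1 have unique solutions. The trees $\mathcal G$ and $\mathcal R$ refer to the new capacities.

### 4.1 Critical Triples

For $j,k$ not adjacent in $\mathcal G$, let $\mu(j,k)$ be the minimum capacity of a set that contains $j$ and $k$ and avoids the interior of their path in $\mathcal G$.

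**Definition 4.1.** A triple $(i,j,k)$ is *critical* if $i$ is interior to this path and $W=C(jk\mid i)$ avoids the interior. We call $W$ the *cut* of the triple. It satisfies $f(W)=\mu(j,k)$.

The following proposition shows that these cuts suffice.

**Proposition 4.2.** Let $\hat\mu\ge\mu$, with $\hat\mu(j,k)=\mu(j,k)$ for every critical $(i,j,k)$. From $\hat\mu$, all values $\lambda(i\mid jk)$ can be computed in time $O(n^3)$. If only $\hat\mu\ge\mu$ holds, the results are upper bounds.

*Proof.* Let $pq$ be an edge of $\mathcal G$ and let $D$ be the side of $p$. If $q\notin Z$, then $f(Z\cup D)\ge f(D)$, and thus $f(Z\cap D)\le f(Z)$ by (1).

Firstly, let $i$ be interior to the $jk$-path. Consider a subpath from $j'$ to $k'$ to which $i$ is still interior. Applying the observation at both of its ends gives
$$\lambda(i\mid jk)\le\lambda(i\mid j'k')\le\mu(j',k').$$
If $j'$ and $k'$ are the first nodes of $C(jk\mid i)$ on either side of $i$, equality holds throughout, and $(i,j',k')$ is critical by uniqueness. Hence, $\lambda(i\mid jk)$ is the minimum of $\hat\mu(j',k')$ over these subpaths. Dynamic programming over the path length yields all these minima.

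Secondly, let $i$ be off the path, and let $h$ be the nearest node on it. Then
$$\lambda(i\mid jk)=\min\{\lambda(i\mid h),\lambda(h\mid jk)\},$$
where the second term is omitted if $h\in\{j,k\}$. Indeed, a cut for the left-hand side separates $i$ from $h$, or $h$ from $jk$. Conversely, a lightest edge between $i$ and $h$ shows $\lambda(i\mid jk)\le\lambda(i\mid h)$. Moreover, a cut separating $h$ from $jk$ separates $i$ from $jk$ or from $h$. ∎

Once $\mathcal G$ is rooted, let $D_p$ be the set of descendants of $p$, including $p$, and let $P_p$ be the set of its proper ancestors.

**Lemma 4.3.** Let $(i,j,k)$ be critical with cut $W$. Root $\mathcal G$ at an interior node of the $jk$-path.

(a) $D_j,D_k\subseteq W$, and $f(D_j)=\lambda(i\mid j)$ and $f(D_k)=\lambda(i\mid k)$.

(b) $W$ splits $D_y$ only if $y\in P_j\cup P_k$.

(c) $f(W)\le f(A)+f(D_k)$ whenever $j\in A\subseteq W$.

*Proof.* (a) Let $D\ni k$ be the side of a lightest edge between $i$ and $k$. Then $f(W\cap D)\ge f(D)$, so $f(W\cup D)\le f(W)$, and $D\subseteq W$ by uniqueness. As $W$ avoids the interior of the path, $D=D_k$. The same argument applies to $j$.

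(b) By (a), we may assume that $D_y$ contains none of $i,j,k$. Let $A\in\{W,\bar W\}$ avoid the parent of $y$. If $y\in A$, then $f(A\cap D_y)\ge f(D_y)$, so $f(A\cup D_y)\le f(A)$ by (1). Otherwise, $f(D_y\setminus A)\ge f(D_y)$, so $f(A\setminus D_y)\le f(A)$ by (2). By uniqueness, the modified set equals $A$.

(c) The set $A\cup D_k$ contains $j$ and $k$ and avoids $i$. ∎

Next, we group the critical triples by a common root and a common scale of capacities.

**Definition 4.4.** A *frame* consists of a root $s$ of $\mathcal G$, numbers $0<a\le\theta\le\frac54a$, and subsets $J,K$ of
$$X=\{p\ne s:\lambda(p\mid s)\ge a\}$$
such that $s$ is interior to every path from $J$ to $K$. Its *size* is $m=|J|+|K|$. We put
$$\nu=\tfrac65\theta\le\tfrac32a,\qquad H=\{s\}\cup\{p\ne s:\lambda(p\mid s)>\nu\}.$$
A *target* of the frame is a critical triple $(i,j,k)$ with $j\in J$, $k\in K$, $f(D_k)\le\theta$ and $i\in J\cup(H\cap P_k)$.

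Thus, a set that avoids $s$ has capacity at least $a$ if it meets $X$, and more than $\nu$ if it meets $H$.

**Proposition 4.5.** In time $\hat O(n^2)$, one can construct frames of total size $\hat O(n)$ such that every critical triple is a target of one of them, up to exchanging $j$ and $k$.

*Proof.* A tree with at least two edges is the union of two subtrees that share one node $s$ and have at most two thirds of the edges each. Decompose $\mathcal G$ recursively in this way. For every step, take each of the $O(\log n)$ powers $a$ of $\frac{25}{24}$ between 1 and the total capacity, and each $\theta\in\{\frac{25}{24}a,\frac54a\}$. Let $J$ and $K$ be the nodes of the two subtrees that lie in $X$, in both orders. The total size is $O(n\log^2n)$.

For a critical triple, take the step that separates the two end edges of its path. Take the largest $a$ that is at most every capacity on the path, and name the ends so that $i\in P_j$. If $f(D_k)\le\frac54a$, the triple is a target for $\theta=\frac54a$. Otherwise, Lemma 4.3(a) gives $f(D_j)<\frac{25}{24}a$, and either $i=s$ or $\lambda(i\mid s)\ge\lambda(i\mid k)>\frac54a$. Then $(i,k,j)$ is a target for $\theta=\frac{25}{24}a$, where $\nu=\frac54a$. ∎

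From here until Section 6.2, a frame is fixed.

### 4.2 Guides

We now subdivide $J$ recursively, in such a way that the cut of a target splits no part other than that of $j$. Let $d=2^{\lceil\sqrt{\log n}\rceil}$ and $\beta=16\alpha+2$.

**Definition 4.6.** A *guide* is a rooted tree of height $O(\sqrt{\log n})$ whose nodes $v$ carry non-empty sets $T_v\subseteq S$. Leaves carry singletons. The children of $v$ carry disjoint subsets of $T_v$. Inner nodes are of two kinds.

- A *fork* is labeled *early* or *late*. It has at most $3d$ children, whose sets partition $T_v$. One element from each of these sets is an *anchor* of $v$.
- An *ordered node* has children $v_1,\dots,v_r$ and sets $Q_1\supseteq\dots\supseteq Q_r$ such that $Q_t$ avoids $T_{v_1}\cup\dots\cup T_{v_t}$. It has at most one anchor, an element of $S$.

We say that $(W,i,j)$ *follows* the guide if a leaf carries $\{j\}$ and the path to this leaf has three properties.

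- **(F1)** At each fork on the path, $W$ splits the set of no child off the path.
- **(F2)** The inner nodes of the path are all late forks, or they are early forks, then one ordered node $v$, then late forks.
- **(F3)** In the second case, let $v_t$ be the child on the path. Then $i\in T_v\cap Q_t$, the set $Q_t$ avoids $W$, and $T_{v_1},\dots,T_{v_{t-1}}\subseteq W$. Moreover, $W$ contains an anchor of $v$, or $v$ has one child and $T_v\subseteq T_{v_1}\cup Q_1$.

Intuitively, $i$ and $j$ travel together through the early forks and part at the ordered node.

**Proposition 4.7.** In time $\hat O(mn)$, one can draw a guide with sets in $J$ and anchors in $X$ that has the following property. For each target $(i,j,k)$ with cut $W$, with probability $n^{-o(1)}$, the triple $(W,i,j)$ follows the guide, and its path has an ordered node if and only if $i\in J$.

*Proof.* We recurse on sets $Y\subseteq J$ in early or late mode, starting from $J$ in a random mode. A singleton becomes a leaf. Otherwise, let
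$$\Sigma=\{x:|D_x\cap Y|>|Y|/d\}.$$
This is a subtree of $\mathcal G$ that contains $s$ and has fewer than $d$ leaves. A *branch* is a set $D_y$ such that $y\notin\Sigma$ has its parent in $\Sigma$. In late mode, we create a late fork. In early mode, we create an early fork or an ordered node, with equal probability.

*Creating a fork.* Draw $b$ uniformly from $\infty$ and the powers of two between 1 and the total capacity. The *items* are the singletons $\{y\}\subseteq Y\cap\Sigma$ and the non-empty sets $D_y\cap Y$ for branches with $f(D_y)\ge b$. Each item sits at its node $y$.

Obtain $\Sigma'$ from $\Sigma$ by deleting the edges from every node with several children to these children. Then $\Sigma'$ consists of fewer than $2d$ paths. By (R1), every item sits in a component of $\Sigma'\cup\mathcal R_b$ that contains one of these paths. List the items of each component in the preorder of a spanning tree. Cut each list into blocks, closing a block as soon as it has at least $|Y|/d$ elements.

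This gives at most $3d$ blocks, each of size at most $\max\{1,2|Y|/d\}$. Keep each block independently with probability $1/\beta$, and recurse on it in the same mode. Let $T_v$ be the union of the sets of the children.

*Creating an ordered node.* Let $Q$ be the path from $s$ to a random leaf of $\Sigma$, and choose one of two variants at random.

1. There is one child, built from $Y\setminus Q$, and $Q_1=Q$.
2. Group the elements of $Y$ by their last proper ancestor $x$ on $Q$. Build one child per group, starting from the deepest $x$, with $Q_t=P_x+x$. The end of $Q$ is the anchor, unless it is $s$.

The children are built in late mode, and $T_v$ is the union of their sets and $Q\cap Y$.

Inner nodes left without children are deleted. The block sizes give the bound on the height, and each node takes time $\hat O(n)$.

*Probability of success.* Fix a target, and suppose that the initial mode is early if and only if $i\in J$. We maintain $j\in Y$, and also $i\in Y$ in early mode.

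If the mode is early and $i\in\Sigma$, we ask for an ordered node with $i\in Q$. If $Q$ avoids $W$, the first variant satisfies (F3). Otherwise, let $h$ be the first node of $Q$ outside $P_j$. Then $D_h\subseteq W$ by Lemma 4.3(b), and the second variant satisfies (F3). The right choices have probability at least $1/(4d)$, and they are needed only once.

In all other cases, we ask for a fork. By Lemma 4.3(b), an edge of $\Sigma'$ split by $W$ leads from the last node of $P_j\cap\Sigma$ to its only child in $\Sigma$. So there is at most one such edge.

If $j\in\Sigma$, we ask for $b=\infty$ and put $W'=W$. Otherwise, $j$ lies in a branch $B$, as does $i$ in early mode. We then ask for $b\le f(B)<2b$ and put $W'=W\setminus B$. By Lemma 4.3(c), $f(W)\le f(W\cap B)+\theta$. With (3) and $f(B)\ge a$, this gives
$$f(W')\le\theta+2f(B)<8b.$$
By (R2), the coloring by $W'$ extends so that $\Sigma'\cup\mathcal R_b$ has at most $8\alpha+1$ bichromatic edges. By Lemma 4.3(b), every item other than that of $j$ lies in $W$ or avoids $W$, according to the color of its node. Hence, $W$ splits at most $\beta$ blocks other than that of $j$. With probability $\Omega(1/\beta)$, these are discarded and the block of $j$ is kept.

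The overall probability is at least $d^{-1}(\log n)^{-O(\sqrt{\log n})}=n^{-o(1)}$. ∎

## 5 Efficient Computation of the Cuts

### 5.1 Rows

The following proposition computes many cuts for about the price of one. All of them contain a given set $L_0$. Condition (b) says that including $L_0$ costs at most $\vartheta$. Condition (c) says that isolating $L_0$ on its own costs noticeably more.

**Proposition 5.1.** Consider a guide with root set $T$, sets $L_0\subseteq U_0\subseteq S\setminus\{s\}$ with $T\subseteq U_0$, and $\vartheta>0$. In time $\hat O(n|U_0|)$, one can list $\hat O(1)$ sets for every $j\in T$, with their capacities. The list of $j$ contains every set $W=C(L_0+j\mid\bar U_0+i)$ with the following properties.

(a) $(W,i,j)$ follows the guide. If its path has no ordered node, then $i\notin U_0$. If its path has an early fork, then $j\notin L_0$, and $f(Z)>f(W)$ whenever $i\in Z\subsetneq\bar W$.

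(b) $f(W)\le f(A)+\vartheta$ whenever $j\in A\subseteq W$.

(c) $f(N)>\frac65\vartheta$ whenever $L_0\subseteq N\subseteq W$.

*Proof.* A *state* at a node $v$ is a pair $(L,U)$ with $L_0\subseteq L\subseteq U\subseteq U_0$ and $T_v\subseteq U$. Its *gap* is $U\setminus L$. The root has the state $(L_0,U_0)$, and each state creates states at the children of its node. Within a state, write
$$[I\mid O]=C\bigl(L\cup I\mid\bar U\cup(O\setminus L)\bigr).$$

Fix $W$ as in the statement. A state on its path is *valid* if $L\subseteq W\subseteq U$. At an early fork, we also require $j\notin L$. At a late fork or leaf, we also require $i\notin U$. The initial state is valid. In a valid state, $W=[j\mid i]$, so Lemma 3.1(a) gives
$$j\in I,\ \ O\cap W=\emptyset\quad\Rightarrow\quad W\subseteq[I\mid O],\tag{4}$$
$$I\subseteq W,\ \ i\notin[I\mid O]\quad\Rightarrow\quad[I\mid O]\subseteq W.\tag{5}$$
We process states so that a valid state lists $W$ or creates a valid state.

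At a leaf, list $[T_v\mid\emptyset]$. In a valid state, this is $W$.

At an ordered node, put $A_0=L$ and $A_t=[T_{v_1}\cup\dots\cup T_{v_t}\mid Q_t]$. Give $v_t$ the state $(A_{t-1},A_t)$. The gaps are disjoint, and validity passes on by (F3), (4) and (5).

At a fork $v$, list $[\emptyset\mid\emptyset]$ and the sets $[T_x\mid\emptyset]$ of all children $x$, for all elements of $T_v$. Assume that $W$ is not among these sets. Then $j\notin L$. Put $B_x=T_x\setminus L$, and ignore children with $B_x=\emptyset$. Call the child with $j\in B_x$ the *home*. Every other $B_x$ lies in $W$ or avoids $W$. A subset of $U$ that avoids the set $B_x$ of the home also avoids $i$, because $i\in B_x$ at an early fork and $i\notin U$ at a late one. We proceed in four steps.

*Step 1: Exclusions.* For any two children, we let one, say $y$, *exclude* the other, say $x$. We maintain that if the home excludes $x$, then $B_x$ avoids $W$.

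At a late fork, name the children so that $|[B_y\mid\emptyset]|\le|[B_x\mid\emptyset]|$. If $y$ is the home and $B_x\subseteq W$, then $[B_x\mid\emptyset]\subseteq W\subseteq[B_y\mid\emptyset]$. So $W$ has been listed, contrary to our assumption.

At an early fork, let $A_x=[B_x\mid B_y]$ and $A_y=[B_y\mid B_x]$. By (2), we can name the children so that $E=A_y\setminus A_x$ satisfies $f(E)\le f(A_x)$. Suppose that $y$ is the home and $B_x\subseteq W$. Then $A_x\subseteq W$ by (5), so $W\setminus E$ is feasible for the problem that defines $A_x$. Moreover, $i\in E\setminus W$ and $s\notin E$. By (2) and (a),
$$f(E)+f(W)\ \ge\ f(E\setminus W)+f(W\setminus E)\ >\ f(W)+f(A_x),$$
a contradiction.

*Step 2: A partial order.* Let $U_y=[B_y\mid O_y]$, where $O_y$ is the union of the sets $B_x$ that $y$ excludes. By (4), $W\subseteq U_y$ if $y$ is the home.

While some $y$ does not exclude some $x\ne y$ although $U_x\not\subseteq U_y$, let $y$ exclude $x$ and recompute $U_y$. This is safe. Indeed, $x$ excludes $y$, so if $y$ is the home and $B_x\subseteq W$, then (5) gives $U_x\subseteq W\subseteq U_y$.

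In the end, order the children by inclusion of the sets $U_x$. Incomparable children exclude each other, and each child excludes all larger ones.

*Step 3: A test.* Call a set $A=[B_x\mid O]$ *tight* if
$$f(E)\ge f(A)-\vartheta\quad\text{whenever }B_x\subseteq E\subseteq A\setminus L.$$
One maximum flow within the gap decides this. We make two observations.

Firstly, if $x$ is the home and $O$ avoids $W$, then $A$ is tight. Indeed, $W\cup E$ is feasible for the problem that defines $A$, so (1) and (b) give
$$f(W)+f(E)\ \ge\ f(W\cup E)+f(W\cap E)\ \ge\ f(A)+f(W)-\vartheta.$$

Secondly, suppose that twelve children have tight sets, each avoiding the sets $B_x$ of the other eleven. Then none of them is the home. Indeed, all twelve tight sets contain $L$, so Lemma 3.2 gives $\sum_{\tau=3}^{12}f(M_\tau)\le12\vartheta$. Thus, some $M=M_\tau\supseteq L$ has $f(M)\le\frac65\vartheta$. If the home were among the twelve, then $i\notin M$, and hence $f(W\cup M)\ge f(W)$. By (1), $f(W\cap M)\le\frac65\vartheta$, which contradicts (c).

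Delete all children $x$ for which $U_x$ is not tight. Then delete antichains of size twelve as long as there are any. The home survives. By Dilworth's theorem, the remaining children can be partitioned into at most eleven chains.

*Step 4: New states.* Consider a chain $x_1<\dots<x_r$, and put $U_{x_p}=L$ for $p\le0$. For each power of two $\Delta\le r$, cut the chain into windows of $\Delta$ consecutive children, the last possibly shorter. A child $x$ *passes* if $[B_x\mid O]$ is tight, where $O$ is the union of the sets $B_y$ of the other children in its window. In each window in which at most eleven children pass, give each passing child $x_p$ the state
$$(U_{x_{p-2\Delta}},\,U_{x_p}).$$

Let $x_p$ be the home. Let $p'<p$ be largest with $B_{x_{p'}}\subseteq W$, or $p'=0$ if there is none. Consider the $\Delta$ with $\Delta\le p-p'<2\Delta$. The other sets $B_y$ in the window of $x_p$ avoid $W$. By Step 3, the home passes and at most eleven children pass in its window. By (5), $U_{x_{p-2\Delta}}\subseteq U_{x_{p'}}\subseteq W$, and the first of these sets avoids $j$. So the new state is valid.

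*Running time.* For a fixed chain and $\Delta$, an element lies in $U_{x_p}\setminus U_{x_{p-2\Delta}}$ for at most $2\Delta$ consecutive $p$. These meet at most three windows, so the element lies in at most 33 new gaps. Hence, a state passes each element of its gap on to $O(\log n)$ gaps, and it creates $O(\log n)$ states per child.

As the height is $O(\sqrt{\log n})$, every node has $\hat O(1)$ states, and all gaps have total size $\hat O(|U_0|)$. A state at a fork needs $d^{O(1)}$ cut computations within its gap and $d^{O(1)}$ further set operations. Lemma 3.3 gives the claimed time. ∎

### 5.2 Columns

We turn to the cuts for which condition (c) fails. They contain a cheap subset, and the following lemma shows that such subsets are almost totally ordered.

**Lemma 5.2.** Let $s\in O$, let $Y$ avoid $O$, and let $g=\lambda(Y\mid O)\ge a$. Among the sets $C(Y+p\mid O)$ with $p\in X\setminus O$ and capacity at most $g+a/2$, every antichain has at most $4g/a$ members.

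*Proof.* Consider an antichain of $r\ge3$ sets. By Lemma 3.1(a), each element $p$ lies in its own set only. In Lemma 3.2, we therefore have $f(E_t)\ge a$ and $f(M_\tau)\ge g$. Thus, $r(g+a/2)\ge ra+(r-2)g$. ∎

Let $s\in O$ and $u\in X\setminus O$. We call $k\in K\setminus O$ *near* $u$ with respect to $O$ if $N_k=C(uk\mid O)$ has capacity at most $\nu$. A *chain* of $u$ is a sequence $k_1,\dots,k_r$ of near elements with $N_{k_1}\subseteq\dots\subseteq N_{k_r}$.

**Proposition 5.3.** In time $\hat O(n^2)$, one can find the elements near $u$ and partition them into $O(\log n)$ chains, with probability at least $1-n^{-5}$.

*Proof.* By (R1), $K$ lies in one component of $\mathcal R_a$. List $K\setminus O$ in a preorder of this component. Cut the list into at most $d$ intervals of almost equal length, keep each with probability $1/\beta$, and recurse. This gives a guide of late forks. By (R2), the set $N_k$ of a near element splits at most $3\alpha$ intervals at each fork. So $(N_k,s,k)$ follows the guide with probability $n^{-o(1)}$.

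Apply Proposition 5.1 with $L_0=\{u\}$, $U_0=\bar O$ and $\vartheta=a/2$. Conditions (b) and (c) hold because $f(N_k)\le\frac32a$, while subsets of $N_k$ that contain $k$ or $u$ have capacity at least $a$. Repeat this $n^{o(1)}$ times. For each $k$, select the cheapest set in its lists that contains $k$, breaking ties by size. With the stated probability, this is $N_k$ for all near $k$. For all other $k$, no such set has capacity at most $\nu$.

If there are near elements, then $a\le\lambda(u\mid O)\le\frac32a$. By Lemma 5.2, their sets $N_k$ have no antichain of size seven. Hence, a longest chain contains at least a sixth of the elements. It is found in time $O(n^2)$, since $N_{k'}\subseteq N_k$ if and only if $k'\in N_k$. Remove it and repeat. ∎

Along a chain, a column reduces to a constant number of nested sequences.

**Proposition 5.4.** Let $j\in J$, let $k_1,\dots,k_r$ be a chain, and let $U\supseteq N_{k_r}+j$. In time $\hat O(n|U|)$, one can list $O(1)$ sets for each $k$ in the chain, with their capacities. They include the cut $W$ of every target $(i,j,k)$ with $N_k\subseteq W\subseteq U$.

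*Proof.* Let $x(k)$ be the last node of $P_k$ in the subtree $H$. We claim that the nodes $x(k_t)$ lie on at most three paths $Q\subseteq H$ that start at $s$ and end at one of these nodes.

Indeed, $N=N_{k_r}$ contains all $k_t$ and avoids $H$. For $x=x(k_t)\ne s$, the set $D_x\setminus N$ separates $x$ from its parent, so $f(D_x\setminus N)\ge f(D_x)$. By (3),
$$w(D_x\cap N,\,D_x\setminus N)\ \ge\ \tfrac12f(D_x\cap N)\ \ge\ \tfrac12a.$$
Since $f(N)\le\frac32a$, at most three of the sets $D_x$ are pairwise disjoint. This proves the claim.

By Lemma 3.3, compute the sets $C(\{j,k_1,\dots,k_t\}\mid\bar U\cup O')$ for $O'=P_j$ and for each of the paths $O'=Q$. In addition, for each $Q$, sort the elements $k$ with $x(k)\in Q$ by decreasing depth of $x(k)$, breaking ties by the order of the chain. For the resulting sequence $k'_1,k'_2,\dots$, compute
$$C\bigl(\{j,k'_1,\dots,k'_t\}\mid\bar U\cup(P_{k'_t}\cap H)\bigr).\tag{6}$$

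Consider a target as in the statement. All elements before $k$ in the chain lie in $N_k\subseteq W$. If $i\in J$, then $O'=P_j$ yields $W$. Otherwise, $i\in P_k\cap H$. Take a path $Q\ni x(k)$. If $Q$ avoids $W$, then $O'=Q$ yields $W$. If not, the successor $h$ of $x(k)$ on $Q$ satisfies $D_h\subseteq W$, by Lemma 4.3(b). Then all elements before $k$ in the sorted sequence lie in $W$, and (6) yields $W$. ∎

## 6 Combining Rows and Columns

Both methods need an element $u$ that is known to lie in the cut. Trying every $u$ on the whole graph would be too slow. Hence, we first confine the cuts to regions that overlap little.

### 6.1 Solving a Frame

Draw a guide by Proposition 4.7, with root set $T$. Call a node *reachable* if none of its proper ancestors has more than $3d$ children.

Draw $\ell$ uniformly from the powers of two between 1 and $2m$. It serves as a guess of $|W\cap K|$. Draw $K_0,K_1\subseteq K$, including each element in each set independently with probability $1/(2\ell)$. The elements of $K_1\setminus K_0$ are the *pivots*. For $Y\subseteq K\setminus K_0$, put
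$$O=K_0\cup T\cup\{s\},\qquad U_v(Y)=C(T_v\cup Y\mid O\setminus T_v).$$
By Lemma 3.1(a), the region $U_v(Y)$ lies in that of the parent of $v$, and we compute it there.

**Algorithm 1.**

1. For each pivot $u$, compute its chains with respect to $O$. For each chain, with last element $k^*$, put $Y=\{u,k^*\}$ and compute $U_v(Y)$ for all reachable $v$. Whenever $|T_v|\le\ell$, apply Proposition 5.4 to the chain, each $j\in T_v$ and $U=U_v(Y)$.
2. For each node $v$, each $j\in T_v$ and each anchor $u\notin P_j$ of $v$, compute the chains of $u$ with respect to $P_j$. Apply Proposition 5.4 to these chains, $j$ and $U=S$.
3. For each $k\in K\setminus K_0$ with $\lambda(k\mid O)\le\theta$, visit the root. To *visit* $v$, compute $U_v(k)$. Call $v$ *active* if $|T_v|>\ell$, or if $U_v(k)$ contains a pivot that $k$ is not near with respect to $O$. If $v$ is active, put $U_0=U_v(k)\setminus P_k$ and continue as follows.
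   - If $v$ is a leaf $\{j\}$, list $C(jk\mid\bar U_0)$.
   - Otherwise, for each anchor $u\in U_0$ of $v$, apply Proposition 5.1 to the subtree of $v$, with $L_0=\{u,k\}$ and $\vartheta=\theta$. Then visit the reachable children of $v$.

Initially, $\hat\mu=\infty$. Whenever a set $R$ is listed for $j$ and $k$, we check in time $O(n)$ whether it is feasible for $\mu(j,k)$. If so, we replace $\hat\mu(j,k)$ by $\min\{\hat\mu(j,k),f(R)\}$. Thus, $\hat\mu\ge\mu$ always holds.

The following lemma controls the overlap. Fix a depth of the guide, and consider the regions $U_v(Y)$ of the nodes at this depth. Let $M(Y)$ be the set of elements in at least three of them. Call an element *frequent* for $Y$ if it lies in at least six.

**Lemma 6.1.** Let $Y\subseteq K\setminus K_0$ have one or two elements.

(a) $M(Y)$ avoids $O$, and $f(M(Y))\le3\lambda(Y\mid O)$.

(b) If $u$ lies in twelve of the regions, then $\lambda(Y+u\mid O)\le\frac65\lambda(Y\mid O)$.

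(c) Consider a family of such sets $Y$ in which each $M(Y)$ meets at most $\Gamma$ members. Then each element is frequent for at most $2\Gamma+1$ members.

*Proof.* Let $g=\lambda(Y\mid O)$, and apply Lemma 3.2 to any $r\ge3$ of the regions. The set $E_v$ of elements that lie in $U_v(Y)$ only contains $T_v$. So $E_v\cup C(Y\mid O)$ is feasible for the problem that defines $U_v(Y)$, and $f(U_v(Y))\le f(E_v)+g$. Hence,
$$\sum_{\tau=3}^rf(M_\tau)\le rg.$$
Each $M_\tau$ contains $Y$ and avoids $O$, so $f(M_\tau)\ge g$. Taking all regions gives (a). Taking twelve that contain $u$ gives (b).

For (c), let $z$ be frequent for $Y$ and $Y'$. Suppose that $Y'$ avoids $M(Y)$ and $Y$ avoids $M(Y')$. Then at least two regions of $Y$ contain $z$ and avoid $Y'$, and vice versa. Choose such regions $U_v(Y)$ and $U_{v'}(Y')$ with $v\ne v'$. They are disjoint by Lemma 3.1(b), a contradiction. Hence, if $z$ is frequent for $t$ members, then $\binom t2\le t\Gamma$. ∎

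**Proposition 6.2.** With probability at least $1-1/n$, Algorithm 1 takes time $\hat O(mn^2)$. For each target, it lists the cut with probability $n^{-o(1)}$.

*Proof.* Assume that all applications of Proposition 5.3 succeed.

*Correctness.* Fix a target $(i,j,k)$ with cut $W$. With probability $n^{-o(1)}$, the guide is as in Proposition 4.7, and $\ell/2<|W\cap K|\le\ell$. Given this, with constant probability, $W$ avoids $K_0$ and contains a pivot. Assume all of these events. Then $D_k\subseteq W$ avoids $O$, so $k$ is considered in Step 3.

Note that $i\in H\cap P_k$ or $i\in T\cap P_j$. Thus, a set of capacity at most $\nu$ avoids $i$ if it avoids $O$ or avoids $P_j$. By Lemma 3.1(a), for nearness with respect to either of these sets,
$$u\in W\text{ and }k\text{ is near }u\quad\Rightarrow\quad N_k\subseteq W.\tag{7}$$

Let $v$ be the last reachable node on the path to $\{j\}$ with $W\cap T\subseteq T_v$. By Lemma 3.1(a), $W\subseteq U_{v'}(k)$ for $v'=v$ and all its ancestors $v'$.

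Firstly, suppose that one of these nodes is not active. Then $|T_v|\le\ell$, and $k$ is near a pivot $u\in W$. For the set $Y$ of the chain of $k$, we have $k\in C(Y\mid O)\subseteq U_v(Y)$. Hence, $W\subseteq U_v(Y)$. By (7), Step 1 lists $W$.

Secondly, suppose that all of them are active, and consider $U_0$ at $v$. We have $W\subseteq U_0$. Unless the path from $v$ on has an ordered node, $i$ lies in $P_k$ or in $T\setminus T_v$, so $i\notin U_0$. In particular, if $v$ is the leaf, Step 3 lists $W$.

If $v$ is not the leaf, then $W$ contains an anchor $u$ of $v$, by the choice of $v$, (F1) and (F3). At a fork, $u$ can be taken from a child off the path, so $u\ne j$. For $L_0=\{u,k\}$, conditions (a) and (b) of Proposition 5.1 hold, by uniqueness of $W$ and Lemma 4.3(c). If (c) holds too, Step 3 lists $W$. If not, some $N$ with $\{u,k\}\subseteq N\subseteq W$ has $f(N)\le\nu$. Then $k$ is near $u$ with respect to $P_j$. By (7), Step 2 lists $W$.

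*Running time.* By (R1) and (R2), the sets $R$ with $f(R)\le5a$ have only $n^{O(\alpha)}$ distinct intersections with $K$. Let $\Lambda$ be a large multiple of $\alpha\log n$. By Chernoff and union bounds, with probability at least $1-n^{-2}$, there are at most $\Lambda m/\ell$ pivots, and
$$f(R)\le5a,\ \ R\cap K_0=\emptyset\quad\Rightarrow\quad|R\cap K|\le\Lambda\ell,\ \ |R\cap K_1|\le\Lambda.\tag{8}$$

Step 2 consists of $\hat O(m)$ computations of time $\hat O(n^2)$, as does the computation of all regions at the root. Every other computation takes time $\hat O(n)$ per element of a region, and we charge it to these elements. It suffices to show that, at each depth, each element $z$ is charged $\hat O(m)$ times.

In Step 3, the charges come from active nodes, $\hat O(1)$ from each. For each $k$, at most $m/\ell$ nodes at the given depth have $|T_v|>\ell$. By Lemma 6.1(b), a pivot that $k$ is not near lies in at most eleven regions. So $\hat O(m/\ell)$ nodes are active. By Lemma 6.1(a) and (8), $|M(k)\cap K|\le\Lambda\ell$. By Lemma 6.1(c), $z$ is frequent for $\hat O(\ell)$ elements $k$. The number of active regions that contain $z$ is therefore at most
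$$5m+\hat O(\ell)\cdot\hat O(m/\ell)=\hat O(m).$$

In Step 1, there are $\hat O(m/\ell)$ sets $Y$, one per chain. The region $U_v(Y)$ is charged $\hat O(\min\{|T_v|,\ell\})$ times. So a set $Y$ charges $z$ at most $\hat O(\ell)$ times if $z$ is not frequent for $Y$, and at most $\hat O(m)$ times otherwise. By Lemma 6.1(c), it remains to show that $M=M(Y)$ meets only $\hat O(1)$ of these sets.

Let $M\ne\emptyset$ and $g=\lambda(M\mid O)$, so that $a\le g\le\frac92a$. If $Y'=\{u',k'\}$ meets $M$, then $C(M\mid O)\cap C(Y'\mid O)$ meets $X$. By (1),
$$\lambda(M+u'\mid O)\ \le\ g+\nu-a\ \le\ g+\tfrac12a.$$
By Lemma 5.2, all such pivots $u'$ are covered by at most 18 sets that avoid $O$ and have capacity at most $5a$. By (8), there are at most $18\Lambda$ of these pivots, and each has $O(\log n)$ chains. ∎

### 6.2 Testing Partial Optimality

**Theorem 6.3.** For integer capacities bounded by $n^{O(1)}$, the all-triples minimum cut problem can be solved in time $n^{3+o(1)}$, with probability $1-O(1/n)$. No returned value is ever smaller than the true one.

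*Proof.* Perturb the capacities, and compute $\mathcal G$, $\mathcal R$ and the frames of Proposition 4.5. For each frame, run Algorithm 1 independently $n^{o(1)}$ times, aborting runs that exceed the time bound. By Proposition 6.2, we can ensure that each target is missed with probability at most $n^{-5}$. The sizes of the frames sum to $\hat O(n)$, so the total time is $\hat O(n^3)$. Applying Proposition 4.2 to $\hat\mu$ gives both claims. ∎

Finally, we return to cubic correlation clustering.

**Corollary 6.4.** Let the costs $c$ be integers of absolute value $n^{O(1)}$. The conditions of Propositions 4.2–4.6 and Corollaries 4.9 and 4.10 of [18] can be decided for all pairs and triples in total time $n^{3+o(1)}$, with probability $1-O(1/n)$. A condition is never reported to hold if it does not.

*Proof.* For $\gamma\in\{c^-,|c|\}$, put $w_{pq}=2\gamma_{pq}+\sum_{r\ne p,q}\gamma_{pqr}$. A split triple contains exactly two split pairs. Hence, $f(R)/2$ is the sum of $\gamma$ over the pairs and triples split by $R$.

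Every inequality in these conditions that involves a set $R$ compares such a sum with a threshold independent of $R$. The set must separate one given element from one or two others. The Gomory–Hu tree gives the minima in the first case, and Theorem 6.3 gives them in the second.

In time $O(n^3)$, tabulate the sum of all $c_e^+$, and the sums of $c_e^-$ over the pairs and over the triples that contain a given element or pair. By inclusion and exclusion, each threshold and each remaining inequality can then be evaluated in constant time. ∎

The exponent cannot be lowered, because the condition stated in the introduction depends on the cost of each individual triple.

## 7 Conclusion

We show that the values of all minimum cuts that separate one node from two others can be computed exactly in time $n^{3+o(1)}$, improving on the bound $\tilde O(n^4)$ that follows from Gomory–Hu trees. Hence, one pass of the pair and triple conditions of [18] takes almost linear time, and randomization never causes a variable to be fixed wrongly.

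The result is asymptotic. The algorithm has not been implemented, and its subpolynomial factor is large. The bound does not cover the search for large joinable subsets in [18], nor the repetition of the tests after each contraction. Future work could seek a deterministic or practical variant, and a way of maintaining the cuts under contractions.
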